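\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }
\newcommand{\qed}{\hfill$\Box$}

\begin{document}
\title{Data Augmentation for Correctly Specified Student's $t$ Regression Can Be Exponentially Slow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the data augmentation sampler for linear regression with a univariate response, Student's $t$ errors with a fixed number $\kappa$ of degrees of freedom, and a conjugate normal-inverse gamma prior.
Hamura (2024) proved that this sampler is uniformly ergodic for every design of full rank.
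We ask how slow it can be when the $n$ responses are drawn from the assumed prior and model.
For every $\kappa>0$, we construct designs with $p$ covariates for which the relaxation time exceeds $e^{c\min(n,p)}$ with probability tending to one as $\min(n,p)$ grows.
For $\kappa>1$, we prove the upper bound $n^Ce^{C\min(n,p)}$ for every design, with any prescribed probability less than one.
Thus, for $\kappa>1$, a polynomial bound valid for all designs exists if and only if $p=O(\log n)$.
For $\kappa<1$ the upper bound is false: the relaxation time can exceed $n^{cp}$ when $p$ lies between a constant and $\sqrt n$.
\end{abstract}

\section{Introduction}
Posterior distributions in regression with Student's $t$ errors are usually simulated by data augmentation, with one latent weight for each observation.
Roy and Hobert (2010), Hobert et al.\ (2018), and Backlund and Hobert (2020) proved geometric ergodicity when the degrees of freedom are large relative to the sample size.
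Hamura (2024) removed this restriction under the conjugate prior and showed that the chain is uniformly ergodic whenever the design has full rank.
Since then, Hamura (2026) has shown that the Markov operator is trace-class, and de la Cruz and Humeniy (2026) have obtained uniform ergodicity under independent priors.
These results concern a fixed data set, and they leave open how the rate depends on the sample size $n$ and the number $p$ of covariates.

Because Hamura's theorem asks so little of the design, one may hope for a quantitative version of the same generality.
Some assumption on the responses is needed, since conflicting groups of observations can make the posterior multimodal.
We make the most favorable one, namely that the responses are drawn from the prior and the model.
For well-behaved random designs, nonconvex robust regression criteria are known to have a benign landscape (Mei et al., 2018).
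In the other direction, outlying observations can create local modes (Reeds, 1985), and Agrawal et al.\ (2026) study the effect of such ``micromodes'' on MCMC.
Exponentially slow mixing on typical data was proved for variable selection by Yang et al.\ (2016) and for nonlinear regression by Bandeira et al.\ (2022).
For the correctly specified linear model with $t$ errors, we know of no earlier superpolynomial lower bound on the relaxation time, and of no upper bound that is uniform over designs.

We prove bounds of both kinds for a univariate response and fixed degrees of freedom $\kappa$.
Section \ref{sec:lower} gives, for every $\kappa>0$, designs whose relaxation time is exponential in $\min(n,p)$ with high probability.
These designs have exponentially large entries, but a stretched exponential bound persists for orthogonal designs with polynomially bounded entries and vanishing leverages.
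Section \ref{sec:heavy} raises the lower bound to $n^{cp}$ when $\kappa<1$ and $p$ lies between a constant and $\sqrt n$.
Section \ref{sec:upper} shows that, when $\kappa>1$, no design does worse than $n^Ce^{C\min(n,p)}$ with probability close to one.
Like uniform ergodicity itself, the lower bounds concern the worst initial state.
We do not claim that a chain started at a standard estimate is slow.

\section{The Model and Algorithm}
Let $X=(x_1,\dots,x_n)^\top\in\mathbb R^{n\times p}$, fix $\kappa,\nu>0$, and consider the model
\begin{align*}
y_i=x_i^\top\beta+\sigma\ep_i,\qquad \beta\mid\sigma\sim{\rm N}_p(0,\sigma^2I),\qquad \sigma^{-2}\sim\chi^2_\nu,
\end{align*}
where the $\ep_i$ are independent $t_\kappa$ variables.
Any conjugate normal-inverse gamma prior reduces to this one after a linear change of $X$ and an affine change of $y$.
Write $r_i=(y_i-x_i^\top\beta)/\sigma$ and
\begin{align*}
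\rho(x)=\frac{\kappa+1}{2}\log\Big(1+\frac{x^2}{\kappa}\Big),\qquad \psi(x)=\rho'(x)=\frac{(\kappa+1)x}{\kappa+x^2},
\end{align*}
so that the error density is proportional to $e^{-\rho}$.
The posterior is denoted by $\pi$.

\begin{algo}[Backlund and Hobert (2020)]
\label{algo:DA}
One transition from $(\beta,\sigma)$ has two steps.
\begin{itemize}
\item Draw independent $g_i\sim\chi^2_{\kappa+1}$, and set $u_i=g_i/(\kappa+r_i^2)$, $U={\rm diag}(u)$, and $\Omega=(I+X^\top UX)^{-1}$.
\item Draw $\sigma^{-2}\sim\chi^2_{n+\nu}/\Psi$ and then $\beta\sim{\rm N}_p(\Omega X^\top Uy,\sigma^2\Omega)$, where
$\Psi=1+\min_b\{\|b\|^2+\sum_iu_i(y_i-x_i^\top b)^2\}$.
\end{itemize}
\end{algo}

Let $\lambda$ be the norm of the Markov operator on the centered functions in $L^2(\pi)$.
The relaxation time is $T=T(X,y)=1/(1-\lambda)$.
Since the chain is reversible, no uniform geometric bound in total variation has a rate below $\lambda$ (Roberts and Rosenthal, 1997).
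In particular, the constant in a minorization condition on the whole space is at most $1/T$.
Likewise, at least $(T-1)\log2$ steps are needed to bring the total variation distance down to $1/4$ from every initial state.

We use two standard facts.
First, if $(z,z')$ are consecutive states of the stationary chain and $0<\pi(\mathcal A)\le1/2$, then testing the operator on the indicator of $\mathcal A$ gives
\begin{align}
1/T\le2\Pr(z'\notin\mathcal A\mid z\in\mathcal A).\label{eq:cond}
\end{align}
Second, $\lambda$ is the squared maximal correlation between $u$ and $(\beta,\sigma)$ under the joint posterior (Liu et al., 1994), so that
\begin{align}
T=\sup_F\frac{\Var F(u)}{E[\Var\{F(u)\mid\beta,\sigma\}]},\label{eq:var}
\end{align}
where $F$ ranges over bounded functions of positive variance.
Both (\ref{eq:var}) and the marginal law of $y$ depend on $X$ only through $XX^\top$.
Hence zero columns may be added freely, and a design with $p>n$ is equivalent to one with $p=n$.

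\emph{Throughout, the data are drawn from the model.}
That is, $y=\sigma_0(X\zeta+\ep)$, where $\sigma_0^{-2}\sim\chi^2_\nu$, $\zeta\sim{\rm N}_p(0,I)$, and $\ep$ are independent, and $X$ is nonrandom.
We write $\beta_0=\sigma_0\zeta$ and $\tau=\sigma_0/\sigma$.
The positive constants $c$ and $C$ may change from line to line and, unless stated otherwise, depend only on $\kappa$ and $\nu$.
We shall use the Chernoff bound
\begin{align}
\Pr(\chi^2_j\le xj)\le(ex)^{j/2}.\label{eq:chi}
\end{align}

\section{An Exponential Lower Bound}
\label{sec:lower}
Our first result holds however large the fixed value of $\kappa$ may be.

\begin{prp}
\label{prp:lower}
Let $\kappa>0$.
\begin{itemize}
\item[{\rm(i)}] There are designs $X\in\mathbb R^{n\times p}$ such that $\Pr(T>e^{c\min(n,p)})\to1$ as $\min(n,p)\to\infty$.
\item[{\rm(ii)}] There is a sequence of designs such that $\Pr\{T>\exp(cn^{1/(\kappa+3)})\}\to1$ as $n\to\infty$, while $p=o(n)$, $X^\top X$ is a positive multiple of the identity, all entries are at most $n^C$ in absolute value, and $\max_ix_i^\top(X^\top X)^{-1}x_i\to0$.
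\end{itemize}
\end{prp}

Thus Proposition 4.1 of Hamura (2024) cannot be supplemented by a polynomial bound, even for typical data.
Our designs contain zero rows, and in (i) zero columns, but only for convenience.
By dominated convergence, each ratio in (\ref{eq:var}) is continuous in $(X,y)$, so $T$ is lower semicontinuous.
By Fatou's lemma, $\Pr(T>t)$ is then lower semicontinuous in $X$.
The designs in (i) can therefore be perturbed to have full rank and rows in general position.

The idea is to offer the posterior exponentially many lines through $\beta_0$.
Observations with large covariates hold the chain near whichever line it is on.
On a suitably chosen line, many ordinary errors agree by chance on the same wrong value of the remaining parameter.

To make this precise, let $N=n^{1+2/\kappa}$ and consider designs of the form $x_i^\top\beta=R\ell_i(\beta)$.
Here $R$ is a large number, and the $\ell_i$ are linear forms on $\mathbb R^p$ with $\ell_i=0$ for $i>n_1$.
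In terms of $\theta=R(\beta-\beta_0)/\sigma_0$, we have $r_i=\tau\{\ep_i-\ell_i(\theta)\}$.

A \emph{trap} with parameters $m\ge8$, $s\ge1$, $h\le L\le S$, and $S\ge N$ consists of two objects, both of which may depend on $\ep$.
The first is a system of linear coordinates $\theta=\mu w_0+\sum_{k=1}^{p-1}\eta_kw_k$ with $\|w_k\|\le S$ for $0\le k<p$.
The second is a partition of the first $n_1$ rows into \emph{pins}, \emph{anchors}, and \emph{free rows}, subject to the following conditions.
\begin{itemize}
\item[(T1)] The pins consist of $s$ rows with $\ell_i=R\eta_k$ for each $k$.
Every other row has the form $\ell_i=a_i\mu+\sum_kb_{ik}\eta_k$ with $|b_{ik}|\le S(1+|a_i|)$.
\item[(T2)] There are $m$ anchors, and each satisfies $1\le|a_i|\le S$ and $|\ep_i/a_i-L|\le1$.
\item[(T3)] For the free rows, the numbers $f_i=\sup_{|\mu-L|\le h}|a_i|/(1+|\ep_i-a_i\mu|)$ satisfy $f_i\le1$ and $\sum_if_i\le m/h$.
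At least one free row has $|a_i|\ge S^2$.
\end{itemize}

\begin{lem}
\label{lem:trap}
There are constants $\alpha\in(0,1/2)$ and $h_0,C_0\ge16$ with the following property.
Suppose that $p\le n_1\le\alpha n$.
Then there is an event $\mathcal E$, whose probability tends to one as $n\to\infty$ uniformly in the design, on which $\max_i|\ep_i|\le N$ and every trap with $h\ge h_0$ and $R\ge S^{C_0}$ gives
\begin{align*}
1/T\le C(e^{-cn}+h^{-cm}+pR^{-cs}).
\end{align*}
\end{lem}

\pf{Lemma \ref{lem:trap}}
We may take $n$ large.
Let $\varphi(t)=(\kappa+1)E[\ep_1^2/(\kappa+t^2\ep_1^2)]$.
Since $\varphi(1)=1$ and $t^2\varphi(t)$ is strictly increasing, we have $1/4<\varphi(2)<\varphi(1/2)<4$.
Let $\mathcal E$ be the event on which
\begin{itemize}
\item $\max_i|\ep_i|\le N$ and $\sigma_0^{-2}+\|\zeta\|^2\le2\alpha n$;
\item the empirical versions of $\varphi(1/2)$ and $\varphi(2)$ based on $(\ep_i)_{i>n_1}$ are within $\alpha$ of their means;
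\item $\pi(\max_i|r_i|>N)\le1/2$.
\end{itemize}
The last posterior probability has expectation $\Pr(\max_i|\ep_i|>N)\le CnN^{-\kappa}\to0$.
Hence $\Pr(\mathcal E)\to1$ by the inequalities of Markov and Chebyshev.
Fix data in $\mathcal E$ and a trap, and define
\begin{align*}
\mathcal A&=\{1/2\le\tau\le2,\ |\mu-L|\le h,\ \max_k|\eta_k|\le R^{-1/2}\},\\
\mathcal A^\circ&=\{1/2\le\tau\le2,\ |\mu-L|\le h^{1/4},\ \max_k|\eta_k|\le R^{-3/4}\}.
\end{align*}
On $\mathcal A$, anchors and free rows satisfy $1+|a_i|\le2S(1+|\ep_i-a_i\mu|)$.
Therefore (T1) gives, for these rows,
\begin{align}
|\ell_i(\theta)-a_i\mu|\le n^{-1}(1+|\ep_i-a_i\mu|).\label{eq:lin}
\end{align}
A free row with $|a_i|\ge S^2$ has $1+|\ep_i-a_i\mu|\ge S^2$, and hence $|r_i|>N$, on $\mathcal A$.
Thus $\pi(\mathcal A)\le1/2$.
By (\ref{eq:cond}), it suffices to bound $\pi(\mathcal A\setminus\mathcal A^\circ\mid\mathcal A)$ and the probability of leaving $\mathcal A$ in one step from $\mathcal A^\circ$.

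\smallskip\noindent\emph{The mass of $\mathcal A\setminus\mathcal A^\circ$.}
Fix $\tau\in[1/2,2]$.
On $\mathcal A$ we have $\|\theta\|\le3S^2$, so the prior factor $\exp(-\tau^2\|\zeta+\theta/R\|^2/2)$ varies by a bounded factor.
By (\ref{eq:lin}) and $|\psi(x)|\le C/(1+|x|)$, replacing $\ell_i$ by $a_i\mu$ in all anchors and free rows also changes the density by a bounded factor.
After these changes, $\mu,\eta_1,\dots,\eta_{p-1}$ are independent on $\mathcal A$.

As a function of $x=R\eta_k$, the factor belonging to $\eta_k$ is at least $(CS)^{-s(\kappa+1)}$ for $|x|\le1$ and at most $(C/|x|)^{s(\kappa+1)}$ for $|x|\ge R^{1/4}$.
Hence, for large $C_0$,
\begin{align*}
\pi(|\eta_k|>R^{-3/4}\mid\mathcal A)\le C\int_{R^{1/4}}^\infty\Big(\frac{CS}{x}\Big)^{s(\kappa+1)}dx\le C\{(CS)^{\kappa+1}R^{-\kappa/4}\}^s\le CR^{-cs}.
\end{align*}
As $\mu$ varies, the free rows change the log density by at most $Ch\sum_if_i\le Cm$.
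For an anchor, $1+|\ep_i-a_i\mu|$ is at most $3|a_i|$ if $|\mu-L|\le1$ and at least $|a_i|h^{1/4}/2$ if $|\mu-L|\ge h^{1/4}$.
Since $m\ge8$, we obtain, for large $h_0$,
\begin{align*}
\pi(|\mu-L|>h^{1/4}\mid\mathcal A)\le h(Ch^{-1/4})^m\le h^{-cm}.
\end{align*}

\smallskip\noindent\emph{One step from $\mathcal A^\circ$.}
Start at $(\theta,\tau)\in\mathcal A^\circ$, draw $u$, and put
\begin{align*}
Q(\vartheta)=\sigma_0^{-2}+\|\zeta+\vartheta/R\|^2+\sum_{i=1}^nu_i\{\ep_i-\ell_i(\vartheta)\}^2.
\end{align*}
The new state satisfies $\tau'^2\sim\chi^2_{n+\nu}/\min Q$, and $\theta'$ has conditional density proportional to $\exp(-\tau'^2Q/2)$.
We treat $\tau'$, $\eta'$, and $\mu'$ in turn.

Let $Q_0=\sum_{i>n_1}g_i\ep_i^2/(\kappa+\tau^2\ep_i^2)$.
Its coefficients are at most $4$ and decrease in $\tau$.
Moreover,
\begin{align*}
Q_0\le\min Q\le Q(\theta)\le Q_0+5\alpha n+4\sum_{i\le n_1}g_i.
\end{align*}
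By Bernstein's inequality, except with probability $Ce^{-cn}$, both $\min Q/n$ and $Q(\theta)/n$ lie in $[\varphi(2)-C\alpha,\varphi(1/2)+C\alpha]$, where $C$ does not depend on $\alpha$.
For small $\alpha$ it follows that $\tau'\in[1/2,2]$, except with probability $Ce^{-cn}$.

Next, let $W_k$ be the sum of $R^2u_i$ over the pins of $\eta_k$.
Each pin has $|\ep_i-\ell_i(\theta)|\le2R^{1/4}$.
Except with probability $CR^{-cs}$, one of the $s$ pins has $g_i\ge R^{-1/4}$, and then $W_k\ge cR^{5/4}$.
If $\hat\theta$ minimizes the quadratic function $Q$, then
\begin{align*}
W_k\{\eta_k(\vartheta)-\eta_k(\hat\theta)\}^2\le Q(\vartheta)-\min Q\quad\text{for all }\vartheta.
\end{align*}
Except with probability $Ce^{-cn}$, the right side is at most $Cn$ both at $\theta$ and at $\theta'$, because $\tau'^2\{Q(\theta')-\min Q\}\sim\chi^2_p$.
Thus $|\eta_k'|\le R^{-3/4}+C\sqrt nR^{-5/8}\le R^{-1/2}$ for all $k$, except with probability $C(e^{-cn}+pR^{-cs})$.

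Finally, condition on $u$ and on values of $\tau'$ and $\eta'$ in the required ranges.
Let $\tilde\theta$ have coordinates $(\mu,\eta')$, and put $a_i=0$ for pins and zero rows.
Then $\mu'$ is normal with variance $1/(\tau'^2W)$ and mean
\begin{align}
\mu+\frac1W\Big[\sum_iu_ia_i\{\ep_i-\ell_i(\tilde\theta)\}-\frac{w_0^\top(\zeta+\tilde\theta/R)}{R}\Big],\quad W=\sum_iu_ia_i^2+\frac{\|w_0\|^2}{R^2}.\label{eq:mean}
\end{align}
For anchors, $|\ep_i-\ell_i|\le C|a_i|h^{1/4}$ at both $\theta$ and $\tilde\theta$.
They therefore shift (\ref{eq:mean}) by at most $Ch^{1/4}$, and they satisfy $u_ia_i^2\ge cg_ih^{-1/2}$.
By (\ref{eq:chi}), $W\ge cmh^{-3/4}$ except with probability $h^{-cm}$.
By (\ref{eq:lin}), the free rows contribute at most $C\sum_ig_if_i$ to the bracket in absolute value.
By (T3) and the moment generating function of $g_i$,
\begin{align*}
\Pr\Big(\sum_ig_if_i>mh^{1/8}\Big)\le\exp(Cm/h-mh^{1/8}/4)\le h^{-cm}.
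\end{align*}
The prior term in the bracket is at most $1$ in absolute value.
Outside these exceptional events, the mean is within $Ch^{7/8}\le h/2$ of $L$ and the variance is at most $Ch^{3/4}/m$.
Hence $|\mu'-L|>h$ has conditional probability at most $2\exp(-cmh^{5/4})$.
Adding the bounds proves the lemma.
\qed

\pf{Proposition \ref{prp:lower}}
Consider the arrays $(\theta_{jk})\in\mathbb R^{J\times K}$ for which the block sum $\sum_k\theta_{jk}$ does not depend on $j$.
Identify this space isometrically with $\mathbb R^{p_1}$, where $p_1=J(K-1)+1$.
For each cell $(j,k)$, take one \emph{light} row $\ell=\theta_{jk}$ and $s$ \emph{heavy} rows $\ell=R\theta_{jk}$.
Then $n_1=JK(s+1)$ and $X^\top X=R^2(1+sR^2)I$.
Every row has norm at most $R^2$ and leverage at most $1/s$.

Put $h=h_0$, $L=8hs$, and $S=N$.
Call a block good if one of its light rows has $|\ep_i-L|\le1$.
Since $\Pr(|\ep_1-L|\le1)\ge cL^{-\kappa-1}$, we can take $K=\lceil Cs^{\kappa+1}\rceil$ so that each block is bad with probability at most $1/(8h)$.
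With probability at least $1-e^{-cJ}$, there are at most $J/(4h)$ bad blocks.
Suppose that this event and $\mathcal E$ occur.

Choose a cell whose light row has $|\ep_i-L|\le1$ in each good block, and any cell in each bad block.
Let $\mu$ be the common block sum, and let the coordinates $\eta$ be the entries in the unchosen cells.
The entry in a chosen cell is $\mu$ minus the other entries of its block.
The pins are the heavy rows of the unchosen cells.
The anchors are the $m\ge J/2$ light rows of the chosen cells in good blocks, for which $a_i=1$.
The free rows are of three kinds:
\begin{itemize}
\item light rows of unchosen cells, with $a_i=0$ and $f_i=0$;
\item at most $J/(4h)$ light rows of chosen cells in bad blocks, with $a_i=1$ and $f_i\le1$;
\item $Js$ heavy rows of chosen cells, with $a_i=R$ and $f_i\le1/(L-h-1)\le2/L$.
\end{itemize}
Thus $\sum_if_i\le J/(2h)\le m/h$.
We have a trap to which Lemma \ref{lem:trap} applies, provided that $J\ge16$, $L\le N$, $n_1\le\alpha n$, and $R\ge N^{C_0}$.

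For (i), take $s=1$, $J=\lfloor c\min(n,p)\rfloor$ with $c$ small, and $R=N^{C_0}e^J$, and append $p-p_1$ zero columns.
For (ii), take $s=J=\lfloor cn^{1/(\kappa+3)}\rfloor$ with $c$ small and $R=N^{C_0}$, so that $n_1\le CJ^{\kappa+3}\le\alpha n$ and $p=p_1\le CJ^{\kappa+2}$.
In both cases the lemma gives $1/T\le Ce^{-cJ}$ for large $J$.
\qed

\section{A Stronger Lower Bound for Tails Heavier Than Cauchy}
\label{sec:heavy}
If $\kappa<1$, the relaxation time can be superpolynomial in $n$ however slowly $p$ tends to infinity.

\begin{prp}
\label{prp:heavy}
Let $0<\kappa<1$.
There is a constant $p_0$ such that, for any sequence with $p_0\le p\le\sqrt n$, there are designs for which $\Pr(T>n^{cp})\to1$ as $n\to\infty$.
\end{prp}

When $\kappa<1$, the largest of $K$ errors is much larger than $K$, and it can hold a parameter against the pull of $O(K)$ other observations.
We tie many such parameters together.
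The ratios between them are selected digit by digit, so that a bounded number of parameters per block suffices.

\pf{Proposition \ref{prp:heavy}}
Fix $\xi\in(1,1/\kappa)$ and an integer $M>\xi+2$, and let $p_0=8M+1$.
Put $K=\lfloor n^{1/3}\rfloor$, $L=K^\xi$, $G=N^2$, and $J=\lfloor(p-1)/M\rfloor$.
For $0\le k<K$, define
\begin{align*}
\omega_{1k}=G^{-k},\qquad \omega_{lk}=G^{k/K^{l-1}}\quad(2\le l\le M).
\end{align*}
We use the coordinates $\theta_0$ and $\theta_{jl}$, $1\le j\le J$, $1\le l\le M$, with the convention $\theta_{j0}=\theta_0$.
Any remaining columns are zero.
Block $j$ has the light and heavy rows
\begin{align*}
G^k\theta_{jM}\quad(0\le k<K),\qquad R(\theta_{jl}-\omega_{lk}\theta_{j,l-1})\quad(1\le l\le M,\ 0\le k<K).
\end{align*}
Then $n_1=J(M+1)K=o(n)$.
Except with probability $J\exp(-cK^{1-\xi\kappa})\to0$, every block has a light row with $\ep_i\ge L$.
Suppose that this event and $\mathcal E$ occur.

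In block $j$, take such a row as the anchor, and let $k_1$ be its value of $k$.
Let $k_2,\dots,k_M$ be the first $M-1$ digits in base $K$ of $\log_G(\ep_i/L)\in[0,1/2]$.
Put $\mu=\theta_0$ and $\eta_{jl}=\theta_{jl}-\omega_{lk_l}\theta_{j,l-1}$, and let the rows $R\eta_{jl}$ be the pins, so that $s=1$ and $m=J$.
The anchor has $a_i=\prod_{l\ge2}\omega_{lk_l}\in[1,N]$, and for large $n$
\begin{align*}
0\le\ep_i/a_i-L\le L(G^{K^{1-M}}-1)\le1.
\end{align*}
Every other light row has $0<a_i\le1/N\le1/L$ or $a_i\ge N$.
For a heavy row that is not a pin, the numbers $a_i/R$ and $b_{ik}/R$ do not depend on $R$, and $a_i\ne0$.
There are finitely many choices of digits.
We can therefore fix $S\ge N$, independently of $R$ and of the data, so that (T1), (T2), and $\|w_k\|\le S$ hold.
We then take $R\ge S^{C_0}$ so large that all these heavy rows have $|a_i|\ge S^2$ and the term $pR^{-c}$ in Lemma \ref{lem:trap} is at most $e^{-n}$.

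Let $h=L/\{2(M+1)K\}$, which is at least $n^c$ for large $n$.
Each free row has $|a_i|\le1/L$ or $|a_i|\ge|\ep_i|$, so $f_i\le2/L$.
Hence $\sum_if_i\le2n_1/L=m/h$, and (T3) holds.
Lemma \ref{lem:trap} gives $1/T\le C(e^{-cn}+n^{-cp})$, which proves the result because $p\log n=o(n)$.
\qed

\section{An Upper Bound for Every Design}
\label{sec:upper}
If $\kappa>1$, no design is essentially worse than those of Section \ref{sec:lower}.

\begin{prp}
\label{prp:upper}
Let $\kappa>1$ and $\delta\in(0,1)$.
There is $C=C(\kappa,\nu,\delta)$ such that, for all $n\ge2$, $p\ge1$, and $X\in\mathbb R^{n\times p}$,
\begin{align*}
\Pr\big(T\le n^Ce^{C\min(n,p)}\big)\ge1-\delta.
\end{align*}
\end{prp}

The bound does not involve the rank, size, or conditioning of $X$, and so it is also uniform in the prior covariance matrix of $\beta$.
Together with Proposition \ref{prp:lower}, it shows that for $\kappa>1$, large $n$, and $p\ge\log n$,
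\begin{align*}
c\min(n,p)\le\sup_X\,{\rm median}(\log T)\le C\min(n,p).
\end{align*}
Likewise, for $\kappa>1$ and $p=p_n$, a bound $\Pr(T\le n^C)\ge1-\delta$ holds for all designs if and only if $p_n=O(\log n)$.
By Proposition \ref{prp:heavy}, the upper bound fails for every $\kappa<1$.
We leave the case $\kappa=1$ open.

In this section, constants may also depend on $\delta$, and it suffices to obtain a failure probability that is a fixed multiple of $\delta$.
We may assume that $p\le n$ and, since $E|\ep_1|<\infty$, that
\begin{align}
\sum_i|\ep_i|\le Cn,\qquad\|\zeta\|^2\le Cp,\qquad c\le\sigma_0^{-2}\le C.\label{eq:basic}
\end{align}
Put $q=p+\log n$, $\gamma=(\beta_0-\beta)/\sigma$, and $v=X\gamma$, so that $r_i=v_i+\tau\ep_i$.
With respect to $d\gamma\,d\log\tau$, the posterior density is $\pi(\gamma,\tau)=\pi(0,\tau)e^{-\Phi_\tau(\gamma)}$, where
\begin{align*}
\pi(0,\tau)&\propto\tau^{n+\nu}\exp\Big\{-\frac{\tau^2}{2}(\sigma_0^{-2}+\|\zeta\|^2)-\sum_i\rho(\tau\ep_i)\Big\},\\
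\Phi_\tau(\gamma)&=\frac{\|\gamma\|^2}{2}-\tau\zeta^\top\gamma+\sum_i\{\rho(v_i+\tau\ep_i)-\rho(\tau\ep_i)\}.
\end{align*}
We measure the distance from $\beta_0$ by $D(\gamma)=\|\gamma\|^2+\sum_i\min(v_i^2,1)$.

The main task is to show that every barrier on a ray towards $\beta_0$ has height $O(q)$.
A direct union bound over the possible sets of outliers would cost a factor $\log n$.
We avoid it by a random sampling argument in the style of Clarkson and Shor (1989), combined with the leverage estimate for uniform sampling of Cohen et al.\ (2015).

\begin{lem}
\label{lem:cover}
For each $k\ge q$, there is a probability measure $\mathsf Q_k$ on the sets $H\subset\{1,\dots,n\}$, depending only on $X$ and $k$, such that every $\gamma$ with $D(\gamma)\le k$ satisfies
\begin{align*}
\mathsf Q_k\Big(|H|\le44k,\ \sum_{i\notin H}v_i^2\le44k\Big)\ge e^{-2q}/4.
\end{align*}
\end{lem}

\pf{Lemma \ref{lem:cover}}
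Put each index in a set $\mathcal I$ independently with probability $s=q/(2k)$.
Let $M=sI+\sum_{i\in\mathcal I}x_ix_i^\top$ and $l_i=x_i^\top M^{-1}x_i$, and draw $w\sim{\rm N}_p(0,M^{-1})$.
Write $\mathsf Q$ for the law of $(\mathcal I,w)$ and $\mathsf Q_k$ for that of
\begin{align*}
H=\{i:\ l_i>1\text{ or }|x_i^\top w|>1\}.
\end{align*}
Given $\gamma$, let $O=\{i:|v_i|>1\}$.
Define $\tilde{\mathsf Q}$ in the same way as $\mathsf Q$, except that indices in $O$ are never selected and $w$ has mean $\gamma$.
Its relative entropy with respect to $\mathsf Q$ is
\begin{align*}
-|O|\log(1-s)+\frac s2\Big(\|\gamma\|^2+\sum_{i\notin O}v_i^2\Big)\le2sD(\gamma)\le q.
\end{align*}

Work under $\tilde{\mathsf Q}$.
For $i\notin O$, let $l_i^-\ge l_i$ be the value of $l_i$ computed from $\mathcal I\setminus\{i\}$.
It is independent of the event $\{i\in\mathcal I\}$, on which $l_i=l_i^-/(1+l_i^-)\ge\min(l_i^-,1)/2$.
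Since $\sum_{i\in\mathcal I}l_i\le p$, we get $E\sum_{i\notin O}\min(l_i,1)\le2p/s\le4k$.
Put $\Delta_i=x_i^\top(w-\gamma)$ and
\begin{align*}
Z=\#\{i:l_i>1\}+\sum_{i:\,l_i\le1}\Delta_i^2.
\end{align*}
Then $EZ=E\sum_i\min(l_i,1)\le5k$, so $\tilde{\mathsf Q}(Z\le10k)\ge1/2$.

If $i\in H$ and $l_i\le1$, then $|v_i|>1/2$ or $|\Delta_i|>1/2$.
If $i\notin H$, then $l_i\le1$ and $|v_i+\Delta_i|\le1$, whence $v_i^2\le4\min(v_i^2,1)+4\Delta_i^2$.
Thus both $|H|$ and $\sum_{i\notin H}v_i^2$ are at most $4k+4Z$.
The entropy inequality $\tilde{\mathsf Q}(A)\log\{1/\mathsf Q(A)\}\le q+\log2$, applied to $A=\{Z\le10k\}$, finishes the proof.
\qed

\begin{lem}
\label{lem:ray}
Fix $\tau_1\ge1$, on which the constants may depend.
Outside an event of probability $\delta$, (\ref{eq:basic}) implies that, for all $\gamma\in\mathbb R^p$, $\tau\in[0,\tau_1]$, and $t\in[0,1]$,
\begin{align}
|\Phi_\tau(\gamma)-\Phi_0(\gamma)|&\le C\{D(\gamma)+q\},\label{eq:ray1}\\
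\Phi_\tau(\gamma)-\Phi_\tau(e^{-t}\gamma)&\ge ctD(\gamma)-Cq.\label{eq:ray2}
\end{align}
\end{lem}

\pf{Lemma \ref{lem:ray}}
Let $\phi(x,\ep)=x\psi(x+\tau\ep)$.
Since $\psi(x)$ and $x\psi(x)$ are bounded, $|\phi(x,\ep)|\le C(1+|\ep|)$.
We first check that, uniformly in $\tau\in[0,\tau_1]$,
\begin{align}
E\phi(x,\ep_1)\ge c\min(x^2,1).\label{eq:pop}
\end{align}
The ratio $E\phi(x,\ep_1)/\min(x^2,1)$ is even in $x$, and by dominated convergence it extends continuously to $(x,\tau)\in[0,\infty]\times[0,\tau_1]$.
It is clearly positive when $\tau=0$, and it equals $\kappa+1$ at $x=\infty$.
For $\tau>0$, its value at $x=0$ is $E\psi'(\tau\ep_1)=\tau^{-1}E[\psi(\tau\ep_1)\psi(\ep_1)]>0$.
For $0<x<\infty$, with $f_\tau$ the density of $\tau\ep_1$,
\begin{align*}
E\psi(x+\tau\ep_1)=\int_0^\infty\psi(z)\{f_\tau(z-x)-f_\tau(z+x)\}dz>0.
\end{align*}
Compactness gives (\ref{eq:pop}).

The first two terms of $\Phi_\tau$ contribute at most $C(\|\gamma\|^2+p)$ to the left side of (\ref{eq:ray1}), and at least $ct\|\gamma\|^2-Cp$ to that of (\ref{eq:ray2}).
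By (\ref{eq:basic}), the sum over $i$ contributes at most $Cn$ and at least $-Cnt$, respectively.
This settles the case $D(\gamma)>C_1n$, for a large constant $C_1$.
When $D(\gamma)\le C_1n$, both sides of the two inequalities are $Cn$-Lipschitz in $\tau$ and $t$.
We may therefore assume that $\tau$ and $t$ are multiples of $1/n$.

Fix such $\tau$ and $t$, numbers $\eta\in(0,1)$ and $A\ge1$, and $k\ge C_2q$, where $C_2$ will depend on $\eta$ and $A$.
Fix also a set $H$ with $|H|\le44k$, and let $V_H$ consist of the vectors $v$ in the column space of $X$ with $\sum_{i\notin H}v_i^2\le44k$.
We claim that, except with probability $5e^{-Aq}$, all $v\in V_H$ satisfy
\begin{align}
&\Big|\sum_i\{\rho(v_i+\tau\ep_i)-\rho(\tau\ep_i)-\rho(v_i)\}\Big|\le Ck,\label{eq:H1}\\
&\sum_i\int_0^t\phi(e^{-z}v_i,\ep_i)dz\ge ct\sum_i\min(v_i^2,1)-C\eta tk-(\kappa+1)Aq,\label{eq:H2}
\end{align}
where $c$ and $C$ do not depend on $\eta$ or $A$.
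Note that the $i$th integral equals $\rho(v_i+\tau\ep_i)-\rho(e^{-t}v_i+\tau\ep_i)$.

\smallskip\noindent\emph{Indices outside $H$.}
The vector $(v_i)_{i\notin H}$ lies in a ball of radius $\sqrt{44k}$ and dimension at most $p$.
Write $\phi(x,\ep)=x\psi(\tau\ep)+\phi_1(x,\ep)$.
The variables $\psi(\tau\ep_i)$ are bounded and centered.
Hoeffding's inequality and a $1/2$-net of the unit sphere give $\sup_v|\sum_{i\notin H}v_i\psi(\tau\ep_i)|\le\eta k$, except with probability $2\cdot5^pe^{-c\eta^2k}$.
Next, both $|\phi_1|$ and $|\partial_x\phi_1|$ are at most $C|x|$, so $\sum_{i\notin H}\phi_1(v_i,\ep_i)$ is $C\sqrt k$-Lipschitz on the ball.
Hoeffding's inequality on a net of mesh $\eta\sqrt k$ now gives, with additional failure probability $(C/\eta)^pe^{-c\eta^2k}$,
\begin{align}
\sup_{v\in V_H}\Big|\sum_{i\notin H}\{\phi(v_i,\ep_i)-E\phi(v_i,\ep_i)\}\Big|\le C\eta k.\label{eq:out}
\end{align}

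\smallskip\noindent\emph{Indices in $H$ with bounded errors.}
Choose $B$ with $E[(1+|\ep_1|)1(|\ep_1|>B)]\le\eta$.
As $|x|\to\infty$, $\phi(x,\ep)$ tends to $\kappa+1$ uniformly in $|\ep|\le B$ and $\tau\le\tau_1$.
Hence the line can be split into $C_\eta$ intervals, on each of which all these functions of $x$ oscillate by at most $\eta$.
The intervals containing $(v_i)_{i\in H}$ are determined by an arrangement of at most $44kC_\eta$ hyperplanes in $\mathbb R^p$.
There are thus at most $(C_\eta'k/q)^q$ patterns.
Applying Hoeffding's inequality to one representative of each pattern gives
\begin{align}
\sup_{v\in V_H}\Big|\sum_{i\in H}\{\phi(v_i,\ep_i)1(|\ep_i|\le B)-E\phi(v_i,\ep_i)\}\Big|\le C\eta k,\label{eq:in}
\end{align}
except with probability $2(C_\eta'k/q)^qe^{-c_\eta k}$.

\smallskip\noindent\emph{Indices in $H$ with large errors.}
Since $e^{-t}x+\tau\ep=e^{-t}(x+\tau\ep)+(1-e^{-t})\tau\ep$ and $\sqrt{\kappa+x^2}\ge1$ is a $1$-Lipschitz function, we have for all $x$
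\begin{align*}
\rho(x+\tau\ep)-\rho(e^{-t}x+\tau\ep)\ge-(\kappa+1)\log(1+t\tau_1|\ep|).
\end{align*}
The product $\prod_{i\in H}\{1+t\tau_1|\ep_i|1(|\ep_i|>B)\}$ has expectation at most $\exp(44\tau_1\eta tk)$.
By Markov's inequality, these indices contribute at least $-C\eta tk-(\kappa+1)Aq$ to (\ref{eq:H2}), except with probability $e^{-Aq}$.
For the other indices, apply (\ref{eq:pop}), (\ref{eq:out}), and (\ref{eq:in}) to $e^{-z}v\in V_H$ and integrate over $z$.
This proves (\ref{eq:H2}).

In (\ref{eq:H1}), a term with $i\notin H$ equals $v_i\psi(\tau\ep_i)+O(v_i^2)$, so these terms add up to $O(k)$.
A term with $i\in H$ is at most $2(\kappa+1)\log(1+\tau_1|\ep_i|)$ in absolute value.
Markov's inequality for $\prod_{i\in H}(1+\tau_1|\ep_i|)$ bounds the sum of these terms by $Ck$, except with probability $e^{-k}$.
For large $C_2$, each of the five failure probabilities is at most $e^{-Aq}$, and the claim follows.

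\smallskip\noindent\emph{Choice of $H$.}
Call $H$ bad if $|H|\le44k$ and (\ref{eq:H1}) or (\ref{eq:H2}) fails somewhere on $V_H$.
The measure $\mathsf Q_k$ does not depend on $\ep$, so Markov's inequality gives
\begin{align*}
\Pr\{\mathsf Q_k(H\text{ is bad})\ge e^{-2q}/4\}\le20e^{-(A-2)q}.
\end{align*}
To a vector $\gamma$ with $D(\gamma)\le C_1n$, assign the smallest $k\in\{2^jC_2q:j\ge0\}$ with $k\ge D(\gamma)$.
At most $Cn^3\le Ce^{3q}$ triples $(k,\tau,t)$ arise.
For large $A$, with probability at least $1-\delta$, the bad sets have $\mathsf Q_k$-measure less than $e^{-2q}/4$ for all these triples.
By Lemma \ref{lem:cover}, every such $\gamma$ then has $X\gamma\in V_H$ for a set $H$ with $|H|\le44k$ that is not bad.
Since $k\le2D(\gamma)+C_2q$, a small choice of $\eta$ turns (\ref{eq:H1}) and (\ref{eq:H2}) into (\ref{eq:ray1}) and (\ref{eq:ray2}).
\qed

\bigskip
We next treat the noiseless potential $\Phi_0$.
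We use the following theorem of Kannan et al.\ (1995) and Bobkov (1999).
If a random vector $Z$ has a log-concave density, then for every locally Lipschitz function $f$,
\begin{align}
\Var f(Z)\le C\,E\|Z-EZ\|^2\,E\|\nabla f(Z)\|^2,\label{eq:KLS}
\end{align}
where $C$ is an absolute constant.

\begin{lem}
\label{lem:free}
Let $\Lambda\ge1$, and let $\gamma$ have density proportional to $e^{-\Phi_0(\Lambda\gamma)}$.
If $G\colon\mathbb R^n\to\mathbb R$ is smooth and bounded with bounded gradient, then
\begin{align*}
\Var G(v)\le Cn^2E\sum_i(1+v_i^2)\{\partial_iG(v)\}^2.
\end{align*}
\end{lem}

\pf{Lemma \ref{lem:free}}
By rescaling, it suffices to take $\Lambda=1$.
Introduce $u_i=g_i/(\kappa+v_i^2)$ as in Algorithm \ref{algo:DA}.
Then $\gamma\mid u\sim{\rm N}_p(0,\Omega)$, and $z=(\log u_i)_i$ has density proportional to
\begin{align*}
|\Omega|^{1/2}\prod_i\exp\{(\kappa+1)z_i/2-\kappa e^{z_i}/2\}.
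\end{align*}
By the Cauchy--Binet formula, $|\Omega|^{-1}$ is a polynomial in $u$ with nonnegative coefficients, so this density is log-concave.
Its logarithmic derivative in $z_i$ is $(\kappa+1-h_i-\kappa e^{z_i})/2$, where $h_i=u_ix_i^\top\Omega x_i\in[0,1]$.
This is at least $1/4$ for $z_i\le-1$ and at most $-1/4$ for $z_i\ge1$, whence $Ez_i^2\le C$.

The score of the law of $\gamma\mid u$ with respect to $z_i$ is $(h_i-u_iv_i^2)/2$, whose variance is at most $1/2$.
Thus $\|\nabla_zE[G\mid u]\|^2\le n\Var(G\mid u)$, and (\ref{eq:KLS}) gives $\Var G\le Cn^2E\Var(G\mid u)$.
By the Gaussian Poincar\'e inequality and $X\Omega X^\top\le U^{-1}$,
\begin{align*}
E\Var(G\mid u)\le E\sum_i\frac{(\partial_iG)^2}{u_i}=E\sum_i\frac{\kappa+v_i^2}{\kappa-1}(\partial_iG)^2,
\end{align*}
which proves the lemma.
\qed

\pf{Proposition \ref{prp:upper}}
Let $F$ be bounded.
The conditional mean $G=E[F(u)\mid\beta,\sigma]$ is a smooth bounded function of $r=(r_i)_i$.
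The scores of the law of $u$ with respect to the $r_i$ are the independent variables $r_i(\kappa+1-g_i)/(\kappa+r_i^2)$.
Bessel's inequality therefore gives the Cram\'er--Rao bound
\begin{align*}
\mathcal G:=\sum_i(\kappa+r_i^2)(\partial_iG)^2\le2(\kappa+1)\Var\{F(u)\mid\beta,\sigma\}.
\end{align*}
By (\ref{eq:var}) and the decomposition of variance, it suffices to find a constant $\bar G$ such that
\begin{align}
\int_{\mathcal B}(G-\bar G)^2d\pi\le e^{Cq}\int\mathcal G\,d\pi\label{eq:goal}
\end{align}
holds when $\mathcal B$ is the whole space.
Powers of $n$ will be absorbed into $e^{Cq}$.

We shrink $\mathcal B$ twice by means of a Hardy inequality.
Suppose that $w>0$ and $w(t)\le Ke^{-(t-s)}w(s)$ whenever $-1\le s\le t$.
Then, for smooth $f$,
\begin{align}
\int_0^\infty f^2w\le8K\Big(\int_{-1}^0f^2w+\int_{-1}^\infty f'^2w\Big).\label{eq:hardy}
\end{align}
Indeed, $f(t)^2\le2f(s)^2+4\int_{-1}^tf'(x)^2e^{(t-x)/2}dx$ for $-1\le s\le0\le t$.
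Multiplying by $w(t)$ and integrating over $t$ and $s$ gives (\ref{eq:hardy}).

\smallskip\noindent\emph{Reduction to bounded $\tau$.}
Consider a ray $t\mapsto e^t(\gamma,\tau_1)$, along which $\beta$ is constant.
Including the Jacobian, the density on it is $w(t)=e^{pt}\pi(e^t\gamma,e^t\tau_1)$.
With $\tau=e^t\tau_1$, $b=\beta/\sigma_0$, and $d_i=y_i/\sigma_0-x_i^\top b$,
\begin{align}
(\log w)'=n+\nu+p-\tau^2(\sigma_0^{-2}+\|b\|^2)-(\kappa+1)\sum_i\frac{\tau^2d_i^2}{\kappa+\tau^2d_i^2}.\label{eq:scale}
\end{align}
Choose $a\in(0,1)$ with $(\kappa+1)(1-a)>2$, and let $j=\lceil an\rceil$.
Represent $\ep_i$ as a standard normal variable divided by $\sqrt{u_{0i}}$, where $\kappa u_{0i}\sim\chi^2_\kappa$.
For each set $\mathcal I$ of $j$ indices,
\begin{align*}
\min_b\Big(\|b\|^2+\sum_{i\in\mathcal I}u_{0i}d_i^2\Big)\sim\chi^2_j,
\end{align*}
because, given the $u_{0i}$, this is the squared Mahalanobis norm of the normal vector $(y_i/\sigma_0)_{i\in\mathcal I}$.
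By (\ref{eq:chi}), a union bound over at most $2^n$ sets, and Markov's inequality, with probability at least $1-2\delta$ all these minima exceed $c_1n$ and $\sum_iu_{0i}\le n/\delta$.
On this event, for every $b$, either $\|b\|^2\ge c_1n/2$ or fewer than $an$ indices have $d_i^2\le c_1\delta/2$.
Since $p\le n$, we can choose a constant $\tau_1\ge1$ such that (\ref{eq:scale}) is at most $-1$ for $t\ge-1$ in both cases.

The squared derivative of $G$ along the ray is $(\sum_ir_i\partial_iG)^2\le n\mathcal G$.
Apply (\ref{eq:hardy}) with $K=1$ and $f=G-\bar G$, and integrate over the rays.
It remains to prove (\ref{eq:goal}) for $\mathcal B=\{\tau\le\tau_1\}$.
On this set, (\ref{eq:basic}) gives
\begin{align}
\sum_i(1+v_i^2)(\partial_iG)^2+\Big(\sum_iv_i\partial_iG\Big)^2+\Big(\sum_i\tau\ep_i\partial_iG\Big)^2\le Cn^3\mathcal G.\label{eq:grad}
\end{align}
From now on, suppose also that the conclusion of Lemma \ref{lem:ray} holds for this $\tau_1$.

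\smallskip\noindent\emph{Reduction to bounded $D(\gamma)/q$.}
Fix $\tau\le\tau_1$.
On each ray from the origin of $\mathbb R^p$, take the point $\gamma_0$ with $D(\gamma_0)=C_3q$, and put $w(t)=e^{pt}\pi(e^t\gamma_0,\tau)$.
For $-1\le s\le t\le s+1$, (\ref{eq:ray2}) gives
\begin{align*}
\log\frac{w(t)}{w(s)}\le(t-s)(p-ce^{-2}C_3q)+Cq\le-(t-s)(1+Cq)+Cq,
\end{align*}
with the same $C$ throughout, provided that $C_3$ is large.
Splitting a longer interval into unit steps and one remainder shows that (\ref{eq:hardy}) applies with $K=e^{Cq}$.
The derivative of $G$ along the ray is $\sum_iv_i\partial_iG$.
Integrating in polar coordinates and using (\ref{eq:grad}), we reduce (\ref{eq:goal}) to the set $\mathcal B=\{\tau\le\tau_1,\ D(\gamma)\le C_3q\}$.

\smallskip\noindent\emph{Comparison with a product measure.}
We finish with a perturbation argument of the kind used by Holley and Stroock (1987).
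For $\Lambda\ge1$,
\begin{align*}
\rho(\Lambda x)-\rho(x)=\frac{\kappa+1}{2}\log\Big\{1+(\Lambda^2-1)\frac{x^2}{\kappa+x^2}\Big\},
\end{align*}
so concavity of the logarithm gives
\begin{align*}
(\log\Lambda)D(\gamma)\le\Phi_0(\Lambda\gamma)-\Phi_0(\gamma)\le C\Lambda^2D(\gamma).
\end{align*}
Let $\log\Lambda$ be the constant in (\ref{eq:ray1}), and define the finite product measure
\begin{align*}
\tilde\pi(\gamma,\tau)=\pi(0,\tau)1(\tau\le\tau_1)\,e^{-\Phi_0(\Lambda\gamma)}.
\end{align*}
By (\ref{eq:ray1}), we have $\tilde\pi\le e^{Cq}\pi$ everywhere and $\pi\le e^{Cq}\tilde\pi$ on $\mathcal B$.

The function $\log\pi(0,\tau)$ is concave in $\log\tau$.
By (\ref{eq:basic}), its derivative is at least $n+\nu-C\tau^2p-C\tau n\ge1$ for $\tau\le c$.
Hence $\log\tau$ has bounded variance under the normalized $\tilde\pi$, and (\ref{eq:KLS}) gives a Poincar\'e inequality with a bounded constant for this factor.
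Lemma \ref{lem:free} applies to the other factor.
Let $\bar G$ be the mean of $G$ under the normalized $\tilde\pi$.
Tensorization of the variance and (\ref{eq:grad}) yield
\begin{align*}
\int_{\mathcal B}(G-\bar G)^2d\pi\le e^{Cq}\int(G-\bar G)^2d\tilde\pi\le Cn^5e^{Cq}\int\mathcal G\,d\tilde\pi\le Cn^5e^{2Cq}\int\mathcal G\,d\pi.
\end{align*}
This is (\ref{eq:goal}), and therefore $T\le e^{Cq}=n^Ce^{Cp}$.
\qed

\end{document}
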